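# Self-Normalization and Noise Contrastive Estimation for Conditional Models: Bounded Memory and Interlacing Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary noise contrastive estimation (NCE) is consistent for a conditional model whose partition function is the same in every context. Ma and Collins (2018), who proved this, observed that the hypothesis places exponentially many constraints on a language model. We ask which models satisfy all of them. For scores built from interactions of bounded order among the context words, we show that a self-normalized model depends on a bounded number of context positions, however long the context is. For a log-bilinear model with $m$ labels and embedding dimension $d$, the sharp bound is $\min(d,m-1)$. We classify the log-bilinear models that reach $m-1$ positions: they are trees of Lagrange interpolation gates, with hierarchical softmax as the binary case. We also prove an approximate version with the optimal rate. Finally, we show that in softmax regression self-normalization is necessary for consistency of binary NCE, for almost every distribution of contexts.

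## 1 Introduction

A conditional model gives the label $y$ in context $x$ the probability

$$p(y|x)=\frac{\exp s(x,y)}{Z(x)},\qquad Z(x)=\sum_{y\in\mathcal Y}\exp s(x,y). \tag{1}$$

With many labels, the sum $Z(x)$ is expensive. NCE (Gutmann and Hyvärinen, 2012) is a standard way to avoid computing it.

Ma and Collins (2018) compared two variants of NCE. The ranking variant is consistent, under regularity conditions, whenever the true distribution has the form (1). For the binary variant, used by Mnih and Teh (2012), their theorem also requires the scores to be *self-normalized*, meaning that $Z(x)$ does not depend on $x$. They point out that for histories of $k$ words from a vocabulary $V$, this imposes $|V|^k$ equations on far fewer parameters.

Counting equations does not tell us what the solutions are, and nontrivial solutions exist. One is a hierarchical softmax in which each node reads one word. There are others. If one word determines $a\in(0,1)$ and another determines $b\in(0,1)$, then

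$$\tfrac12(1-a)(1+b),\qquad ab,\qquad \tfrac12(1+a)(1-b) \tag{2}$$

are products of one factor per word, and they always sum to one.

We therefore ask how much of its context a self-normalized model can use. Call the number of positions that affect $p(\cdot|x)$ the *memory* of the model, and write $m=|\mathcal Y|$. Our results are these:

- A self-normalized log-bilinear model of dimension $d$ has memory at most $\min(d,m-1)$, and this is attained.
- Those with memory $m-1$ are exactly the *interlacing trees* of Figure 1, a family containing both hierarchical softmax and example (2).
- Higher-order features do not remove the limit. If each feature involves at most $r$ positions, the largest possible memory is $\Theta_{m,r}(|V|^{r-1})$, even for arbitrarily long contexts.
- If the positions are independent and $Z$ has relative standard deviation $\varepsilon$, a log-bilinear model with bounded word effects is within $O(\sqrt d\,\varepsilon)$, in mean squared total variation, of a model with memory $O(d)$. This rate is optimal.
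- In softmax regression, binary NCE is inconsistent for every model that cannot be self-normalized, outside a null set of context distributions.

No result assumes that the weights are generic.

## 2 Basic Assumptions

The following conventions apply throughout.

- Contexts range over $\mathcal X=V^k$, where $V$ is finite and $|V|\ge2$. There are $m\ge2$ labels. We write $x[i\to w]$ for $x$ with its $i$th word replaced by $w$.
- The context distribution $p_X$ and the noise distribution $p_N$ are everywhere positive. NCE draws $K\ge1$ negatives per example.
- A function on $\mathcal X$ has *order $r$* if it is a sum of functions of at most $r$ positions each. A score has order $r$ if $s(\cdot,y)$ does for every $y$. Subtracting a learned normalizer $c(x)$ of order $r$ preserves this property.
- A score is *log-bilinear of dimension $d$* if
$$s(x,y)=b_y+q_y\cdot\sum_{i=1}^k h_i(x_i),\qquad q_y,\ h_i(w)\in\mathbb R^d.$$
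This covers the model of Mnih and Teh (2012) with its per-history parameters set to zero. Every score of order 1 is log-bilinear of dimension $m$.
- Position $i$ is *relevant* if $p(\cdot|x)\ne p(\cdot|x[i\to w])$ for some $x$ and $w$. The *memory* is the number of relevant positions.

For a given class of scores, the two hypotheses of Ma and Collins are as follows.

**Assumption 2.1.** The true conditional distribution has the form (1) for some score in the class.

**Assumption 2.2.** It has the form (1) for some score in the class with $Z(x)$ constant on $\mathcal X$.

For a self-normalized score, $\log p$ and $s$ differ by a constant. So a self-normalized model of order $r$ is the same thing as a conditional distribution for which every $\log p(y|\cdot)$ has order $r$.

## 3 Two Self-Normalized Constructions

Figure 1 gives two ways of satisfying Assumption 2.2.

> **Gate.** Given knots $t_1<\dots<t_c$ and inputs $\kappa_j\in(t_j,t_{j+1})$ for $j=1,\dots,c-1$, choose outcome $a\in\{1,\dots,c\}$ with probability
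> $$G_a(\kappa)=\frac{\prod_{j=1}^{c-1}(t_a-\kappa_j)}{\prod_{b\ne a}(t_a-t_b)}.$$
>
> **Interlacing tree.** Take a rooted tree with leaf set $\mathcal Y$ in which every internal node has at least two children. Put a gate with fixed knots at each internal node, with one outcome per child. The gates have $m-1$ inputs in total. Give each input its own position $i$, and let the input be a nonconstant function $\kappa_i(x_i)$. Let $p(y|x)$ be the product of the gate probabilities on the path to $y$.
>
> **Pointer model.** Let the first $r-1$ words select one of $|V|^{r-1}$ disjoint groups of $m-1$ later positions. Apply an interlacing tree to the selected group.

*Figure 1: Self-normalized models of order 1 and of order $r$.*

The numerator and denominator of $G_a$ have the same sign, so $G_a>0$. By Lagrange interpolation, $\sum_aG_a$ is the leading coefficient of $\prod_j(t-\kappa_j)$, which is one. Each $G_a$ is a product of one factor per input. Hence an interlacing tree is self-normalized, with order 1 and memory $m-1$. The pointer model has order $r$ and memory at least $(m-1)|V|^{r-1}$.

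The knots $(0,1)$ give the gate $(\kappa,1-\kappa)$, so binary trees give hierarchical softmax. The knots $(-1,0,1)$ with $\kappa=(-a,b)$ give (2). With a single gate of $m$ outcomes, every label depends on all $m-1$ positions.

These constructions are extremal.

**Theorem 3.1** (Informal; Section 4 has the precise statements). *No self-normalized model of order 1 has more memory than an interlacing tree, and any with equal memory is an interlacing tree. No self-normalized model of order $r$ exceeds the memory of the pointer model by more than a factor depending on $m$ and $r$.*

### 3.1 A Sketch of the Argument

Consider a self-normalized model of order 1. Fix a context $x^\circ$ and define

$$\pi=p(\cdot|x^\circ),\qquad u_{i,w}(y)=\frac{p(y\,|\,x^\circ[i\to w])}{\pi(y)}-1 .$$

Since $\log p(y|\cdot)$ has order 1,

$$p(y|x)=\pi(y)\prod_{i=1}^k\bigl(1+u_{i,x_i}(y)\bigr). \tag{3}$$

Summing over $y$ gives $\mathbb E_\pi\prod_{i\in S}(1+u_{i,w_i})=1$ for every set $S$ of positions and all words $w_i$. By inclusion–exclusion,

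$$\mathbb E_\pi\prod_{i\in S}u_{i,w_i}=0\qquad\text{for every nonempty }S. \tag{4}$$

Thus different positions move the prediction in orthogonal directions, and only $m-1$ such directions exist. When all of them are used, the case $|S|=3$ forces the product of two directions to lie in their span. Solving these quadratic relations produces the tree and its knots.

For $r\ge2$ orthogonality is lost, because an interaction term can compensate for two correlated positions. We instead use Ramsey's theorem to order the scores on a subcube. A determinant then turns a linear relation among exponentials of degree $r$ into one of degree $r-1$, whose leading terms cannot cancel.

### 3.2 Self-Normalization in Previous Work

Mnih and Teh (2012) found that fixing the normalizer works well in practice, and Devlin et al. (2014) encouraged self-normalization with a penalty. Arora et al. (2016) showed that the partition function concentrates for isotropic random word vectors.

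The closest work in machine learning is that of Andreas et al. (2015). They describe the inputs on which given weights are self-normalized, bound the likelihood loss from above, and construct one family of weights on the hypercube for which $\log Z$ has large variance. They leave lower bounds on the likelihood loss open. Our bounds apply to all weights, and Remark 4.2 derives likelihood lower bounds from them. Our approximate results use the variance of $Z$, whereas theirs use $\log Z$.

At order 1, self-normalization says that $m$ positive product tensors sum to the all-ones tensor. The bound $m-1$ therefore also follows from the splitting theorem of Lovitz and Petrov (2021), and we do not claim it as new. Ballico (2020) classified dependent sets of a few product tensors using rational normal curves. Our contributions at order 1 are the bound $d$, the classification for every $m$, and the stability theorem.

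The gate is classical. It is the transition measure of Kerov (1993) for interlacing sequences, and its square roots are elliptic coordinates on the sphere. Trees of such coordinates appear in the classification of separable coordinate systems by Kalnins and Miller (1986); see also Schöbel and Veselov (2015). Theorem 4.2 reaches the same trees from a finite hypothesis, with as few as two values per position. Hierarchical softmax is due to Morin and Bengio (2005).

Theorems 4.3 and 4.4 are analogues of the theorems of Nisan and Szegedy (1994) and of Friedgut, Kalai and Naor (2002) on Boolean functions. Those theorems rely on a two-point range, whereas probabilities vary continuously. We borrow the final counting step from Nisan and Szegedy. The weights in the proof of Theorem 4.4(b) follow the leverage-capping idea of Cohen et al. (2015).

## 4 Theory

Proofs of the five theorems below are in Appendix A.

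### 4.1 Log-Bilinear Models

**Theorem 4.1** (Memory). *A self-normalized log-bilinear model of dimension $d$ has memory at most $\min(d,m-1)$. The bound is attained whenever $k\ge\min(d,m-1)$.*

**Theorem 4.2** (Classification). *A self-normalized model of order 1 has memory $m-1$ if and only if it is an interlacing tree.*

**Remark 4.1.** A linear recurrent model has $h_i(w)=A^{i-1}e(w)$, where $A$ is a $d\times d$ matrix and position 1 holds the latest word. Suppose it is self-normalized at every context length. By Theorem 4.1, each sequence $j\mapsto q_y\cdot A^j(e(w)-e(w'))$ is eventually zero. For $j\ge d$ only the invertible part of $A$ contributes, so the sequence satisfies a linear recurrence that can be run backwards. It therefore vanishes for all $j\ge d$. The model is thus a $(d+1)$-gram model.

### 4.2 Higher-Order Models

**Theorem 4.3** (Memory at every order). *For all $m\ge2$ and $r\ge1$ there is a constant $N(m,r)$ such that, for all $V$ and $k$, every self-normalized model of order $r$ has memory at most*

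$$N(m,r)\,|V|^{r-1}.$$

*For sufficiently large $k$, some such model has memory at least $(m-1)|V|^{r-1}$.*

In particular, fix $m$ and $V$, and take any sequence of log-bilinear models whose memory tends to infinity. Then the order of $\log Z$ tends to infinity as well. No choice of weights lets a normalizer of bounded order absorb it.

The constant in our proof is a tower of exponentials in $m$, with height depending only on $r$. We have not determined the true dependence on $m$ when $r\ge2$.

### 4.3 Approximate Self-Normalization

In this section the positions are independent under $p_X$. Define

$$\varepsilon=\frac{\sqrt{\operatorname{Var}Z(X)}}{\mathbb E Z(X)},\qquad
\Delta(J)=\min_{p'}\ \mathbb E\,\mathrm{TV}^2\bigl(p(\cdot|X),\,p'(\cdot|X_J)\bigr).$$

Here TV is total variation distance, and $p'$ ranges over all conditional distributions that read only the positions in $J$.

**Theorem 4.4** (Stability). *For any log-bilinear model of dimension $d$:*

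*(a) Some $J$ with $|J|\le m-1$ has $\Delta(J)\le\sqrt{2m}\,\varepsilon$.*

*(b) Suppose that changing one word changes no score by more than $\tau$, and let $L=2e^{2\tau}$. Then some $J$ with $|J|\le Ld$ has $\Delta(J)\le L\sqrt d\,\varepsilon$.*

*Both rates are optimal in the following sense:*

*(c) For all $d$, $n_0$ and $a\in(0,1]$, there is a model of dimension $d$ with $m=2d$, $\tau\le1$ and $\sqrt d\,\varepsilon\le a$, such that $\Delta(J)\ge a/30$ whenever $|J|\le n_0$.*

Part (b) does not depend on the number of labels, the vocabulary or the context length.

**Remark 4.2.** For any distribution of $(X,Y)$, Theorem 4.1 shows that a self-normalized log-bilinear model has cross-entropy at least

$$\min_{|J|\le\min(d,m-1)}H(Y\mid X_J).$$

For an approximate version, let the positions be independent, let $p^*$ be any target, and let $\Delta^*$ be its smallest value of $\Delta(J)$ over $|J|\le m-1$. Part (a), with the Pinsker and Minkowski inequalities, shows that every log-bilinear model $p$ satisfies

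$$\mathbb E\,\mathrm{KL}\bigl(p^*(\cdot|X)\,\|\,p(\cdot|X)\bigr)\ge2\Bigl(\sqrt{\Delta^*}-(2m)^{1/4}\sqrt\varepsilon\Bigr)_+^2 .$$

### 4.4 Consistency of the Binary Objective

Ma and Collins give one example in which Assumption 2.2 fails and binary NCE is inconsistent. We show that in softmax regression the first failure almost always causes the second.

Let $U$ be a linear space of functions on $\mathcal X$ that contains the constants. Consider the class of all scores with $s(\cdot,y)\in U$ for every $y$; the scores of order $r$ form one such class. Write $f_y\in U$ for the score minus the global normalizer. The population binary objective is

$$L_B(f;p_X)=\sum_{x,y}p_X(x)\Bigl[p(y|x)\log g_y(x)+Kp_N(y)\log\bigl(1-g_y(x)\bigr)\Bigr], \tag{5}$$

where $g_y=e^{f_y}/(e^{f_y}+Kp_N(y))$.

This objective is strictly concave and has a unique maximizer, to which the sample maximizer converges almost surely. So binary NCE is consistent exactly when normalizing the maximizer of (5) returns $p$.

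**Theorem 4.5** (Necessity). *Fix $K$, $p_N$, and a conditional distribution that satisfies Assumption 2.1 but not Assumption 2.2 for this class. The set of $p_X$ for which binary NCE is consistent has Lebesgue measure zero.*

Now take the class of all scores of order $r$, and any true model in it with memory above $N(m,r)|V|^{r-1}$. For $r=1$, memory $m$ suffices. Binary NCE is then inconsistent for every $K$, every $p_N$ and almost every $p_X$.

## 5 Conclusions

For scores of bounded order, the assumption behind binary NCE limits how much context a model can use. At order 1 we found the exact limit, the models that reach $m-1$ positions, and the rate at which the limit relaxes when self-normalization is approximate.

The bounds become restrictive only for long contexts, such as $k>d$ in the log-bilinear case. They do not constrain encoders of unbounded order, such as LSTMs, or models that are self-normalized only on a thin subset of $V^k$. It remains open whether $N(m,r)$ can be taken linear in $m$, and whether Theorem 4.4 extends to higher orders.

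## A Proofs

### A.1 Proof of Theorem 4.1

Let $U_i$ be the span of the functions $u_{i,w}$, $w\in V$. By (3), position $i$ is relevant exactly when $U_i\ne0$. By (4), the spaces $U_i$ are orthogonal in $L^2(\pi)$ to each other and to the constants. Hence

$$\sum_i\dim U_i\le m-1. \tag{6}$$

For each relevant $i$, choose $w_i$ with $u_{i,w_i}\ne0$, and put

$$\ell_i(y)=\log\bigl(1+u_{i,w_i}(y)\bigr)=q_y\cdot\bigl(h_i(w_i)-h_i(x_i^\circ)\bigr).$$

These functions lie in a space of dimension at most $d$, so it suffices to show that they are linearly independent.

Suppose $\sum_ic_i\ell_i=0$ with some $c_i\ne0$. Form $x'$ from $x^\circ$ by placing $w_i$ at every position with $c_i<0$, and let $\pi'=p(\cdot|x')$. For $c_i\neq0$, switching position $i$ of $x'$ between $x_i^\circ$ and $w_i$ gives the distribution $\pi'e^{\operatorname{sgn}(c_i)\ell_i}$, which differs from $\pi'$. Therefore

$$\mathbb E_{\pi'}[c_i\ell_i]=-|c_i|\,\mathrm{KL}\bigl(\pi'\,\big\|\,\pi'e^{\operatorname{sgn}(c_i)\ell_i}\bigr)<0 .$$

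Summing over $i$ gives a contradiction.

For attainment, let $n=\min(d,m-1)$. Take an interlacing tree with $n+1$ leaves in which each $\kappa_i$ takes two values. Its log-probabilities are affine in $n$ indicator variables, so it has dimension $n$. Split one leaf in fixed proportions to obtain $m$ labels. $\square$

### A.2 Proof of Theorem 4.2

Section 3 proves one direction. For the other, suppose that the memory is $m-1$, and discard the irrelevant positions. By (6), each $U_i$ is spanned by a single function $u_i$, and $1,u_1,\dots,u_{m-1}$ is an orthogonal basis of $L^2(\pi)$. Let $S_i\subseteq\mathcal Y$ be the support of $u_i$.

**Step 1: pairs of positions.** For $i\ne j$, (4) shows that $u_iu_j$ is orthogonal to $1$ and to every $u_l$ with $l\ne i,j$. Hence

$$u_iu_j=\alpha u_i+\beta u_j$$

for some constants $\alpha,\beta$. Up to exchanging $i$ and $j$, there are three cases.

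1. If $\alpha=\beta=0$, the supports are disjoint.
2. If $\beta=0$ and $\alpha\ne0$, then $u_j=\alpha$ on $S_i$. Since $u_j$ takes both signs, $S_i\subsetneq S_j$.
3. If $\alpha\beta\ne0$, then $S_i=S_j$, and $\alpha/u_j+\beta/u_i=1$ on this set.

So any two supports are nested or disjoint. Functions with the same support have the same level sets. If $S_i\subsetneq S_j$, then $S_i$ lies in one level set of $u_j$.

**Step 2: the tree.** For nonempty $B\subseteq\mathcal Y$, let $n(B)$ count the $i$ with $S_i\subseteq B$. These $u_i$ are linearly independent and have mean zero, so $n(B)\le|B|-1$. Call $B$ *tight* if equality holds. The set $\mathcal Y$ is tight.

Let $B$ be tight with $|B|\ge2$. The maximal supports inside $B$ are disjoint, and each such set $S$ contributes at most $|S|-1$ to $n(B)$. So there is only one, and it equals $B$.

Let $I_B=\{i:S_i=B\}$, and let $B_1,\dots,B_c$ be the common level sets in $B$ of these $u_i$. Then $c\ge2$, and linear independence gives $|I_B|\le c-1$. Every other support inside $B$ lies in some $B_a$. Thus

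$$|B|-1=|I_B|+\sum_an(B_a)\le(c-1)+\sum_a(|B_a|-1)=|B|-1 .$$

It follows that $|I_B|=c-1$ and that each $B_a$ is tight. Make the $B_a$ the children of $B$ and recurse. This gives a tree with singleton leaves, in which each position belongs to exactly one internal node.

**Step 3: the gates.** At a node $B$, fix $i_0\in I_B$, and let $t_a$ be the value of $1/u_{i_0}$ on $B_a$. These values are distinct. Number the children so that they increase.

By case 3, each $j\in I_B$ has $u_j=\gamma_j/(t_a-\lambda_j)$ on $B_a$, for constants $\gamma_j\ne0$ and $\lambda_j$. The $\lambda_j$ are distinct because the $u_j$ are linearly independent. Since $\mathbb E_\pi u_j=0$, each $\lambda_j$ is a zero of

$$F(\lambda)=\sum_{a=1}^c\frac{\pi(B_a)/\pi(B)}{\lambda-t_a}.$$

This function has a zero in each gap $(t_a,t_{a+1})$, and its numerator is monic of degree $c-1$. So there is exactly one $\lambda_j$ in each gap, and

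$$F(\lambda)=\frac{\prod_{j\in I_B}(\lambda-\lambda_j)}{\prod_b(\lambda-t_b)} .$$

Taking residues gives $\pi(B_a)/\pi(B)=G_a\bigl((\lambda_j)_{j\in I_B}\bigr)$.

Each $u_{j,w}$ is a multiple of $u_j$. Hence $1+u_{j,w}$ equals $1$ outside $B$, and for some number $\kappa_j(w)$ it equals

$$\frac{t_a-\kappa_j(w)}{t_a-\lambda_j}\qquad\text{on }B_a .$$

This ratio is positive for every $a$, so $\kappa_j(w)$ lies in the same gap as $\lambda_j$. The function $\kappa_j$ is nonconstant because $j$ is relevant. For $y\in B_a$ we obtain

$$\frac{\pi(B_a)}{\pi(B)}\prod_{j\in I_B}\bigl(1+u_{j,x_j}(y)\bigr)=G_a\bigl((\kappa_j(x_j))_{j\in I_B}\bigr).$$

Multiply these identities along the path to $y$. Positions at nodes off the path contribute the factor 1 to (3), so the product of the left sides is $p(y|x)$. $\square$

### A.3 Proof of Theorem 4.3

The pointer model gives the lower bound. For the upper bound we work with multilinear polynomials on a cube $\{0,1\}^A$, and identify points of the cube with subsets of $A$. To *restrict* to some of the variables means to set the others to zero.

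Call a polynomial *top-positive* if it has degree $\ell\ge1$ and all $\binom{|A|}{\ell}$ of its coefficients of degree $\ell$ are strictly positive. A sum of top-positive polynomials is top-positive, and its degree is the largest of their degrees. Restricting to at least $\ell$ variables preserves the property.

**Lemma A.1.** *For all $r$, $M$ and $n\ge r$ there is a number $\mathrm{Ram}(r,M,n)$ with the following property. Any $M$ polynomials of degree at most $r$, in at least that many variables, have a restriction to $n$ variables on which each pairwise difference is constant, top-positive, or the negative of a top-positive polynomial.*

*Proof.* For $1\le\ell\le r$, colour each set of $\ell$ variables by the signs, in $\{-,0,+\}$, of its coefficients in all the pairwise differences. Ramsey's theorem gives $n$ variables on which all $r$ colourings are constant. $\square$

**Lemma A.2.** *For all $r,M\ge1$ there are numbers $n_r(M)\ge r$ and $N_r(M)$ such that the following hold for polynomials $P_1,\dots,P_M$ of degree at most $r$ on $\{0,1\}^A$.*

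*(i) If $|A|\ge n_r(M)$ and each $P_{j+1}-P_j$ is top-positive, then the functions $e^{P_j}$ are linearly independent.*

*(ii) Suppose $|A|\ge N_r(M)$ and $\sum_jc_je^{P_j}=0$. Then on some restriction to at least $r$ variables, if terms whose exponents differ by a constant are grouped together, every group sums to zero.*

*Proof.* We may take $n_r$ nondecreasing in $M$. Then (i) implies (ii), with $N_r(M)=\mathrm{Ram}(r,M,n_r(M))$. Indeed, after the restriction of Lemma A.1 the groups are totally ordered by top-positivity, and (i) applies to one representative of each. It remains to prove (i), which we do by induction on $r$.

**The case $r=1$.** Take $n_1(M)=M$. Let $\alpha_{ji}$ be the coefficient of $x_i$ in $P_j$; it is strictly increasing in $j$. The operator

$$F\mapsto F|_{x_i=1}-e^{\alpha_{ji}}F|_{x_i=0}$$

kills $e^{P_j}$, and sends every other $e^{P_l}$ to a nonzero multiple of its restriction. Using a different variable for each $j\ne j_0$ isolates the term $j_0$ in any linear relation. Its coefficient must therefore vanish.

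**The case $r\ge2$: choosing shifts.** Take $n_r(M)=2M+N_{r-1}(M!)$. Divide $1,\dots,M$ into *bands*, the maximal runs within which consecutive differences $P_{j+1}-P_j$ have degree 1. Let $\beta(j)$ be the number of the band containing $j$. If $\beta(j)<\beta(j')$, then $P_{j'}-P_j$ is top-positive of degree at least 2. Let $L_j$ be $P_j$ minus the first polynomial of its band, so that $L_j$ has degree at most 1.

If band $b$ has $M_b$ members, reserve for it a set $A_b$ of $M_b+1$ variables, with these sets disjoint. The set $A'$ of remaining variables has size at least $N_{r-1}(M!)$.

Consider the subcube in which $A_1,\dots,A_{b-1}$ are set to one, $M_b$ variables of $A_b$ are free, and all other variables are zero. By the case $r=1$, the functions $e^{L_j}$ with $\beta(j)=b$ are linearly independent there. So this subcube contains points $S_a$, indexed by the $a$ in band $b$, such that

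$$D_b=\det\bigl[e^{L_j(S_a)}\bigr]_{\beta(a)=\beta(j)=b}\ne0 .$$

By construction, $\beta(a)<\beta(a')$ implies $S_a\subsetneq S_{a'}$.

**Lowering the degree.** Suppose that the $e^{P_j}$ are linearly dependent. Then the $M\times M$ matrix $[e^{P_j(S_a\cup T)}]_{a,j}$ is singular for every $T\subseteq A'$. Divide column $j$ by $e^{P_j(T)}$ and expand the determinant:

$$\sum_\sigma\operatorname{sgn}(\sigma)\,e^{R_\sigma(T)}=0,\qquad
R_\sigma(T)=\sum_j\bigl[P_j(S_{\sigma(j)}\cup T)-P_j(T)\bigr]. \tag{7}$$

Each $R_\sigma$ has degree at most $r-1$ on $\{0,1\}^{A'}$.

Suppose that $\sigma$ maps each band to itself. Since each $L_j$ is affine, $R_\sigma=R+\sum_jL_j(S_{\sigma(j)})$ for a polynomial $R$ that does not depend on $\sigma$. These terms of (7) therefore sum to $e^R\prod_bD_b$, which vanishes nowhere.

For any other $\sigma$, there are $j,j'$ with $\beta(j)<\beta(j')$ and $\beta(\sigma(j))>\beta(\sigma(j'))$. Exchanging $\sigma(j)$ and $\sigma(j')$ adds to $R_\sigma$ the polynomial

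$$H(S_{\sigma(j)}\cup T)-H(S_{\sigma(j')}\cup T),\qquad H=P_{j'}-P_j .$$

Let $\ell\ge2$ be the degree of $H$, and write $H_E$ for its coefficient on a set $E$ of variables. The added polynomial has degree at most $\ell-1$. Its coefficient on any $E\subseteq A'$ of size $\ell-1$ is

$$\sum_{i\in S_{\sigma(j)}\setminus S_{\sigma(j')}}H_{E\cup\{i\}}>0 ,$$

so it is top-positive. The exchange strictly increases $\sum_j\beta(j)\beta(\sigma(j))$. Finitely many exchanges therefore reach a permutation that preserves the bands. It follows that $R-R_\sigma$ is top-positive.

On every restriction to at least $r-1$ variables, the band-preserving terms of (7) thus form a whole group, and its sum is nonzero. This contradicts (ii) for $r-1$. $\square$

**Lemma A.3.** *A nonzero function of order $\rho$ on $V^n$ is nonzero on at least a fraction $|V|^{-\rho}$ of its domain.*

*Proof.* This is a standard bound of Schwartz–Zippel type, and we use induction on $\rho$. It is clear for constants. Otherwise some difference $F(x[j\to w])-F(x[j\to w'])$ is a nonzero function of order $\rho-1$. Wherever this difference is nonzero, $F$ is nonzero for at least one of the $|V|$ values of $x_j$. $\square$

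**Proof of the upper bound.** Set $N(m,r)=N_r(m+1)$. Call position $i$ *sensitive at $x$* if $p(\cdot|x[i\to w_i])\ne p(\cdot|x)$ for some word $w_i$.

Suppose that $N(m,r)$ positions are sensitive at the same $x$. Choosing between $x_i$ and $w_i$ at each of them defines a cube. On this cube each $P_y=\log p(y|\cdot)$ has degree at most $r$, and

$$\sum_ye^{P_y}-e^0=0 .$$

Apply Lemma A.2(ii). Every remaining variable is sensitive at the origin, so some restricted $P_y$ is nonconstant. Its group omits the term $-e^0$ and therefore has a positive sum, a contradiction. Hence fewer than $N(m,r)$ positions are sensitive at any context.

If $i$ is relevant, then for some $y,w,w'$ the function

$$\log p(y\,|\,x[i\to w])-\log p(y\,|\,x[i\to w'])$$

is nonzero and has order $r-1$. By Lemma A.3, $i$ is sensitive at a uniformly random context with probability at least $|V|^{1-r}$. Taking the expected number of sensitive positions shows that the memory is at most $N(m,r)|V|^{r-1}$. $\square$

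### A.4 Proof of Theorem 4.4

Let $p_i$ be the law of $X_i$. Expectations without a subscript are under $p_X$. By adjusting the $b_y$, we may assume that $\mathbb Eh_i(X_i)=0$ and $\mathbb EZ=1$. Then

$$e^{s(x,y)}=\pi_y\prod_if_{iy}(x_i),\qquad f_{iy}=\frac{e^{q_y\cdot h_i}}{\mathbb Ee^{q_y\cdot h_i}},$$

where $\pi_y=\mathbb Ee^{s(X,y)}$ is a probability vector.

Let $Q(x,y)=p_X(x)e^{s(x,y)}$. Under $Q$, the label given $x$ has law $p(\cdot|x)$. Given $y$, the positions are independent with laws $p_if_{iy}$. Define

$$\chi_{iy}=\operatorname{Var}f_{iy}(X_i),\qquad T(J)=\sum_{i\notin J}\sum_y\pi_y\chi_{iy}.$$

**Lemma A.4.** $\Delta(J)\le\bigl(T(J)+\varepsilon\bigr)/2$.

*Proof.* Pinsker's inequality, the variational bound on mutual information, and $\mathrm{KL}\le\chi^2$ give in turn

$$2\,\mathbb E_Q\mathrm{TV}^2\bigl(p(\cdot|X),Q(\cdot|X_J)\bigr)\le I_Q(Y;X_{J^c}\mid X_J)\le\sum_{i\notin J}\sum_y\pi_y\mathrm{KL}(p_if_{iy}\,\|\,p_i)\le T(J).$$

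Replacing $Q$ by $p_X$ changes the mean of a $[0,1]$-valued function of $X$ by at most $\frac12\mathbb E|Z-1|\le\varepsilon/2$. $\square$

**Part (a).** The claim is trivial unless $\sqrt{2m}\,\varepsilon<1$, so assume this. Let $M_0$ be the column vector $(\sqrt{\pi_y})_y$. For $i\ge1$, let $M_i$ be the $m\times|V|$ matrix with entries $\sqrt{\pi_yp_i(w)}\,(f_{iy}(w)-1)$.

In the expansion

$$Z(x)=\sum_{S\subseteq\{1,\dots,k\}}\ \sum_y\pi_y\prod_{i\in S}\bigl(f_{iy}(x_i)-1\bigr),$$

the terms for different $S$ are orthogonal under $p_X$. Keeping those with $|S|\in\{1,2\}$ gives

$$\sum_{0\le i<j\le k}\|M_i^\top M_j\|_F^2\le\varepsilon^2 .$$

The Gram matrix $\Gamma=[M_i^\top M_j]_{i,j\ge0}$ has rank at most $m$. Write $\Gamma=D+E$, where $D$ is its block-diagonal part. Then $\operatorname{tr}E=0$ and $\|E\|_F\le\sqrt2\,\varepsilon$. If $\Pi$ is the orthogonal projection onto the range of $\Gamma$, then

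$$\operatorname{tr}\bigl((I-\Pi)D\bigr)=-\operatorname{tr}\bigl((I-\Pi)E\bigr)=\operatorname{tr}(\Pi E)\le\sqrt{2m}\,\varepsilon .$$

Since $D$ is positive semidefinite, $\operatorname{tr}(\Pi D)$ is at most the sum of its $m$ largest eigenvalues. The remaining eigenvalues therefore sum to at most $\sqrt{2m}\,\varepsilon<1$. In particular, the eigenvalue $1$ of block $0$ is among the $m$ largest.

Let $J$ index the blocks containing the other $m-1$ of them. Block $i$ has trace $\sum_y\pi_y\chi_{iy}$, so $T(J)\le\sqrt{2m}\,\varepsilon$. Lemma A.4 gives the claim.

**Part (b).** Let $C_i=\operatorname{Cov}h_i(X_i)$, and fix $\delta>0$. Choose weights $\omega\in(0,1]^k$ that maximize

$$\frac1L\sum_i\log\omega_i-\log\det(\delta I+\Sigma),\qquad \Sigma=\sum_i\omega_iC_i .$$

A maximizer exists because the objective tends to $-\infty$ when any $\omega_i\to0$. Put $W=(\delta I+\Sigma)^{-1}$. The first-order conditions are

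$$\omega_i\operatorname{tr}(WC_i)\le1/L,\qquad\text{with equality if }\omega_i<1. \tag{8}$$

Let $J=\{i:\omega_i<1\}$. Then $|J|/L\le\operatorname{tr}(W\Sigma)\le d$.

We test $Z$ against the function

$$\psi(x)=\sum_{i\ne j}\omega_i\omega_j\,h_i(x_i)^\top Wh_j(x_j).$$

It has mean zero under $p_X$, and

$$\mathbb E\psi^2=2\sum_{i\ne j}\omega_i^2\omega_j^2\operatorname{tr}(WC_iWC_j)\le2\operatorname{tr}\bigl((W\Sigma)^2\bigr)\le2d .$$

Hence

$$\mathbb E_Q\psi=\mathbb E[(Z-1)\psi]\le\sqrt{2d}\,\varepsilon. \tag{9}$$

For a lower bound, fix $y$ and drop it from the subscripts. Put

$$\mu_i=\mathbb E[(f_i-1)h_i],\qquad \mu=\sum_i\omega_i\mu_i,\qquad \rho_i=q\cdot\mu_i,\qquad \rho=q\cdot\mu .$$

The variable $\xi=q\cdot h_i$ ranges over an interval of length at most $\tau$. On that interval, $f_i$ is a function of $\xi$ with slope between $e^{-\tau}$ and $e^\tau$. We have $\rho_i=\operatorname{Cov}(\xi,f_i)$, so writing variances and covariances with two independent copies gives

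$$q^\top C_iq\le e^\tau\rho_i,\qquad \chi_i\le e^\tau\rho_i. \tag{10}$$

By conditional independence,

$$\mathbb E_Q[\psi\mid y]=\mu^\top W\mu-\sum_i\omega_i^2\mu_i^\top W\mu_i .$$

For the first term, completing the square and using (10) gives

$$\mu^\top W\mu\ge2e^{-\tau}q\cdot\mu-e^{-2\tau}q^\top W^{-1}q\ge e^{-\tau}\rho-\delta\|q\|^2 .$$

For the second, Cauchy–Schwarz gives $\mu_i^\top W\mu_i\le\chi_i\operatorname{tr}(WC_i)$. By (8) and (10), the sum is then at most $e^\tau\rho/L=e^{-\tau}\rho/2$. Using (10) once more,

$$\mathbb E_Q[\psi\mid y]\ge\tfrac12e^{-\tau}\rho-\delta\|q\|^2\ge\frac1L\sum_{i\notin J}\chi_i-\delta\|q\|^2 .$$

Average over $y\sim\pi$ and compare with (9). Letting $\delta\to0$ along a sequence on which $J$ is constant gives $T(J)\le L\sqrt{2d}\,\varepsilon$. Since $L\ge2$, Lemma A.4 yields $\Delta(J)\le L\sqrt d\,\varepsilon$.

**Part (c).** Let $X$ be uniform on $\{\pm1\}^{dn}$, divided into $d$ blocks of $n\ge2$ positions. Use the labels $(j,\pm)$ for $1\le j\le d$, with

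$$e^{s(x,(j,\pm))}=\frac1{2d}\prod_{i\in\text{block }j}\bigl(1\pm\sqrt{a/n}\;x_i\bigr).$$

The scores are affine in the $d$ block sums, and $\tau\to0$ as $n\to\infty$. Also $\mathbb EZ=1$ and

$$d\varepsilon^2=\tfrac12\bigl[(1+a/n)^n+(1-a/n)^n\bigr]-1\le\cosh a-1\le a^2 .$$

Let $\tilde X$ be $X$ with all positions outside $J$ negated. It has the same law as $X$ and agrees with it on $J$. The triangle inequality gives

$$4\Delta(J)\ge\mathbb E\,\mathrm{TV}^2\bigl(p(\cdot|X),p(\cdot|\tilde X)\bigr).$$

By the central limit theorem, the right side converges as $n\to\infty$, uniformly over $|J|\le n_0$, to $\mathbb E[(F_1/F_2)^2]$. Here

$$F_1=\sum_j|\sinh(\sqrt a\,\zeta_j)|,\qquad F_2=\sum_j\cosh(\sqrt a\,\zeta_j),$$

and the $\zeta_j$ are independent standard normals. By Cauchy–Schwarz,

$$\mathbb E\bigl[(F_1/F_2)^2\bigr]\ge\frac{(\mathbb EF_1)^2}{\mathbb EF_2^2}\ge\frac{2a/\pi}{(1+e^2)/2}>0.15\,a .$$

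So $\Delta(J)\ge a/30$ for all large $n$. $\square$

### A.5 Proof of Theorem 4.5

**Step 1: continuation.** Replace $p_X$ in (5) by nonnegative weights $\omega$. Call $\omega$ *determining* if no nonzero element of $U$ vanishes on its support.

Each bracket in (5) is negative, has negative second derivative in $f_y(x)$, and tends to $-\infty$ as $f_y(x)\to\pm\infty$. For determining $\omega$, the objective thus has a unique maximizer, with nonsingular Hessian. By the implicit function theorem, the maximizer is real analytic in $\omega$.

Consistency means that

$$f_y-f_{y'}=\log p(y|\cdot)-\log p(y'|\cdot)\qquad\text{for all }y,y'. \tag{11}$$

Suppose that (11) holds for a set of $p_X$ of positive measure. By scale invariance and analyticity, it holds for all positive $\omega$. By continuity, it holds for all determining $\omega$. We derive a contradiction.

**Step 2: a single linear dependency.** Let $Z$ be the partition function of a score given by Assumption 2.1. Since Assumption 2.2 fails, $\log Z\notin U$.

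Choose $\mathcal X_0\subset\mathcal X$ such that restriction from $U$ to $\mathbb R^{\mathcal X_0}$ is bijective. Add one point at which $\log Z$ differs from its interpolant in $U$, and call the resulting set $\mathcal X_1$. The annihilator of $U$ in $\mathbb R^{\mathcal X_1}$ is spanned by one vector $\lambda$, and

$$\langle\lambda,\log p(y|\cdot)\rangle=-\langle\lambda,\log Z\rangle\ne0\qquad\text{for every }y. \tag{12}$$

Let $C$ be the support of $\lambda$. Since $\lambda$ annihilates constants, (12) shows that $p(\cdot|x)$ is not constant on $C$. Choose $y,y'$ such that $p(y|x)/p(y'|x)$ is not constant on $C$. The logarithm of this ratio lies in $U$, so $\lambda$ annihilates it as well. This forces $|C|\ge3$.

**Step 3: counting dimensions.** Take any $\omega$ with support $\mathcal X_1$. By (11), the maximizer has $e^{f_y(x)}=z(x)p(y|x)$, with the same positive function $z$ for every label. The derivative of the bracket in (5) is then $Kp_N(y)(1/z-1)g_y$. Stationarity says that, for some constant $c_y$,

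$$\omega\,(1/z-1)\,g_y=c_y\lambda\qquad\text{on }\mathcal X_1. \tag{13}$$

If $c_y=0$, then $z=1$ on $\mathcal X_1$, so $\log p(y|\cdot)$ agrees there with $f_y\in U$. This contradicts (12). Hence $c_y\ne0$, and likewise $c_{y'}\ne0$. It follows that $g_y/g_{y'}$ equals a constant $\rho$ on $C$.

Put $t_y(x)=Kp_N(y)/p(y|x)$, so that $g_y=z/(z+t_y)$. Then $z+t_{y'}=\rho(z+t_y)$ on $C$. By the choice of $y$ and $y'$, we cannot have $\rho=1$. Therefore

$$z=\frac{t_{y'}-\rho\,t_y}{\rho-1}\qquad\text{on }C .$$

By (13), the restriction of $\omega$ to $C$ is now a fixed rational function of the two numbers $\rho$ and $c_y$. Such vectors form a null set in $\mathbb R^C$, because $|C|\ge3$. But this restriction was an arbitrary positive vector, which is the required contradiction. $\square$
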